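# The Local Chebyshev Bound via Running Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

For a damping factor $\alpha$ and a precision $\epsilon$, Zhou et al. [17] approximate Personalized PageRank by LocCH, a Chebyshev iteration confined to a changing set $\mathcal S_t$ of active nodes. Their main theorem bounds its residual in terms of a scalar sequence $y_t$. Under an assumption on a geometric mean, with parameter $c\in[0,2)$, it deduces the runtime $O\big(\overline{\operatorname{vol}}(\mathcal S_T)\ln(2y_T/\epsilon)/(\sqrt\alpha(2-c))\big)$. We prove this theorem in about a page, with the same residual bound. After a rescaling, the momentum of a node is a running sum that is erased whenever the node is inactive. One telescoping identity, applied first to the residual and then to its claimed bound, finishes the proof. A separate short argument removes the assumption and the factor $1/(2-c)$.

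## 1 Introduction

Local graph clustering and many methods for learning on graphs rely on Personalized PageRank (PPR). For a graph with adjacency matrix $A$ and degree matrix $D$, a source $s$, and $\alpha\in(0,1)$, the PPR vector $\pi$ solves
$$
\Big(I-\tfrac{1-\alpha}{2}\big(I+AD^{-1}\big)\Big)\pi=\alpha e_s. \tag{1}
$$
The aim is to reach $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$ while reading little of the graph.

The push method of Andersen, Chung and Lang [1] does this in time $O(1/(\alpha\epsilon))$. Fountoulakis and Yang [6] asked whether $1/\alpha$ can be improved to $1/\sqrt\alpha$. In response, Zhou et al. [17] restricted the Chebyshev iteration to active nodes and proved a conditional accelerated bound for the resulting method, LocCH [17, Theorem 4.2]. The question has since been answered by other algorithms [3, 16], whose analyses do not apply to LocCH. To our knowledge, the original proof of the LocCH theorem is still the only one.

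That proof passes through ten lemmas and corollaries. It expands the momentum into products of step sizes, diagonalizes the residual recurrence, and solves the scalar equations in three spectral cases. It then inverts a triangular system of inequalities and differences the solution twice to extract a scalar recurrence.

**Our contributions.**

- We rescale the momentum so that its update consists only of adding and erasing. The erased amount gives exactly the error in the Chebyshev recurrence (Lemma 3.1).
- We deduce the theorem from two uses of one telescoping identity (Theorem 3.3). Beyond the definitions, the proof needs only the sine and cosine formulas for Chebyshev polynomials. It allows arbitrary active sets.
- We show that the geometric-mean assumption is unnecessary (Theorem 4.1), and that the same proof covers the local Heavy-Ball method.

**Paper structure.** Sec. 2 fixes notation. Sec. 3 states the two identities and the theorem. Sec. 4 gives extensions, and Sec. 5 discusses limitations. The whole proof of the theorem is in Appendix A. Appendix B proves the extensions, and Appendix C reviews related work.

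## 2 Notations and Preliminaries

**Notations.** The graph is simple and undirected, with node set $\mathcal V$ and degrees $d_i\ge1$. For $\mathcal S\subseteq\mathcal V$, let $\operatorname{vol}(\mathcal S)=\sum_{i\in\mathcal S}d_i$. The vector $x_{\mathcal S}$ agrees with $x$ on $\mathcal S$ and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The matrix $W=D^{-1/2}AD^{-1/2}$ is symmetric with $\|W\|\le1$. Set
$$
\sigma=\frac{1+\alpha}{1-\alpha},\qquad \tilde\alpha=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\qquad w_0=1,\qquad w_j=2\quad(j\ge1).
$$

### 2.1 Revisiting Chebyshev polynomials

The Chebyshev polynomials of the first and second kind are defined by $C_{-1}=U_{-1}=0$, $C_0=U_0=1$, and
$$
C_{t+1}(\lambda)=w_t\lambda C_t(\lambda)-C_{t-1}(\lambda),\qquad U_{t+1}(\lambda)=2\lambda U_t(\lambda)-U_{t-1}(\lambda)\qquad(t\ge0).
$$
For $t\ge1$, the formulas $C_t(\cos\theta)=\cos t\theta$ and $U_{t-1}(\cos\theta)=\sin t\theta/\sin\theta$ give
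$$
C_t(\lambda)=\lambda U_{t-1}(\lambda)-U_{t-2}(\lambda),\qquad \|C_t(W)\|\le1,\qquad \|U_{t-1}(W)\|\le t. \tag{2}
$$
Put $\tau_t=C_t(\sigma)$. Since $2\sigma=\tilde\alpha+\tilde\alpha^{-1}$, for $t\ge0$ we have
$$
\tau_{t+1}+\tau_{t-1}=w_t\sigma\tau_t,\qquad \tau_t=\tfrac12\big(\tilde\alpha^{t}+\tilde\alpha^{-t}\big). \tag{3}
$$
In particular, $\tau_t$ is increasing and $1/\tau_t\le2\tilde\alpha^t$.

### 2.2 Problem reformulation and cost model

As in [17], the substitution $\pi=D^{1/2}x$ turns (1) into
$$
Qx=b,\qquad Q=I-W/\sigma,\qquad b=\tfrac{2\alpha}{1+\alpha}D^{-1/2}e_s. \tag{4}
$$
The residual of an iterate is $r^{(t)}=b-Qx^{(t)}$. Iteration $t$ of a local method changes $x$ only on an active set $\mathcal S_t$. A run of $T\ge1$ iterations has runtime
$$
\mathcal T=\sum_{t=0}^{T-1}\operatorname{vol}(\mathcal S_t)=T\cdot\overline{\operatorname{vol}}(\mathcal S_T),
$$
where the second equality defines the average volume. The usual choice of active set is
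$$
\mathcal S_t=\Big\{i:\ |r^{(t)}_i|\ge\tfrac{2\alpha\epsilon}{1+\alpha}\sqrt{d_i}\Big\}. \tag{5}
$$
For $\epsilon\le1/d_s$ it gives $\mathcal S_0=\{s\}$.

We say that a run has *tolerance* $\eta>0$ if $\|r^{(t)}\|\ge\eta$ for every $t<T$. A run that halts once $\|r^{(t)}\|\le\epsilon$ has tolerance $\epsilon$. A run that halts once the set (5) is empty has tolerance $2\alpha\epsilon/(1+\alpha)$.

## 3 Local Chebyshev Method via Running Sums

### 3.1 LocCH and its error rates

The definitions in this subsection come from [17]. Let $\delta_0=0$, $\delta_1=1/\sigma$, and $\delta_{t+1}=(2\sigma-\delta_t)^{-1}$ for $t\ge1$. By (3), $\delta_t=\tau_{t-1}/\tau_t$, so $\delta_{1:t}:=\delta_1\cdots\delta_t=1/\tau_t$. Starting from $x^{(0)}=\Delta^{(0)}=0$ with $s\in\mathcal S_0$, LocCH performs
$$
\boxed{\ \Delta^{(t+1)}=\Big((1+\delta_t\delta_{t+1})\,r^{(t)}+\delta_t\delta_{t+1}\,\Delta^{(t)}\Big)_{\mathcal S_t},\qquad x^{(t+1)}=x^{(t)}+\Delta^{(t+1)}.\ } \tag{6}
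$$
In particular, $x^{(1)}=r^{(0)}=b$.

For $k\le j$, let $\mathcal S_{k,j}=(\mathcal S_k\cap\dots\cap\mathcal S_{j-1})\setminus\mathcal S_j$, where an empty intersection is $\mathcal V$. These are the nodes whose first inactive time from $k$ onward is $j$. For $0\le k<t\le T$, define
$$
u_{k,t}=\frac1{t-k}\sum_{j=k}^{t-1}\frac{\tau_k}{\tau_j}\,U_{t-1-j}(W)\,(\sigma I-W)\,r^{(k)}_{\mathcal S_{k,j}},\qquad \beta_{k,t}=\frac{\|u_{k,t}\|}{\|r^{(k)}\|}. \tag{7}
$$
Let $\beta_k=\max_t\beta_{k,t}$. We use only that $\beta_k\ge\beta_{k,t}$ for $k<t\le T$. Finally, let $\overline\beta_t=\prod_{k<t}(1+\beta_k)^{1/t}$, and define $y_t$ by
$$
y_0=y_1=\|r^{(0)}\|,\qquad y_{t+1}-2y_t+\frac{y_{t-1}}{(1+\beta_{t-1})(1+\beta_t)}=0\quad(t\ge1). \tag{8}
$$

The rates (7) are exactly those of [17], where $u_{k,t}$ is written in an orthonormal eigenbasis of $W$. In that basis, their matrix $H_{j,t}$ is $U_{t-1-j}(W)$, and their product $\delta_{k+1:j}$ is $\tau_k/\tau_j$. Their separate formula for $k=0$ also agrees with (7), because $\delta_{2:j}/\sigma=1/\tau_j$ and $r^{(0)}_{\mathcal S_{0,0}}=0$.

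### 3.2 Two identities

The proof rests on giving the residual and the momentum *different* scalings:
$$
v_t=\tau_t\,r^{(t)},\qquad p_t=\frac{\tau_{t-1}\tau_t}{\sigma}\,\Delta^{(t)},\qquad v_{-1}=0.
$$
In these variables the momentum is undamped, and (6) becomes
$$
p_0=0,\qquad p_{t+1}=\big(p_t+w_t\tau_t^2\,r^{(t)}\big)_{\mathcal S_t}. \tag{9}
$$
Each node keeps a weighted sum of its residuals and erases it when inactive. The first identity says that only the erased sums disturb the Chebyshev recurrence.

**Lemma 3.1 (Erased momentum).** *For $0\le j<T$,*
$$
v_{j+1}-w_jWv_j+v_{j-1}=\frac1{\tau_j}(\sigma I-W)\sum_{k=0}^{j}w_k\tau_k^2\,r^{(k)}_{\mathcal S_{k,j}}.
$$

The second identity is classical [2, 13]. It recovers any sequence from its errors in the recurrence.

**Lemma 3.2 (Telescoping).** *For a square matrix $M$, vectors $a_0,\dots,a_t$ with $t\ge1$, and $a_{-1}=0$,*
$$
a_t=C_t(M)\,a_0+\sum_{j=0}^{t-1}U_{t-1-j}(M)\,\big(a_{j+1}-w_jMa_j+a_{j-1}\big).
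$$

### 3.3 Runtime bound

**Theorem 3.3 (Runtime bound of LocCH; Theorem 4.2 of [17]).** *Let $\alpha\in(0,1)$. Consider a run of (6) with $T\ge1$ iterations, tolerance $\eta$, and any active sets with $s\in\mathcal S_0$. Then $y_t$ is positive and nondecreasing, and*
$$
\|r^{(t)}\|\le\delta_{1:t}\prod_{k=0}^{t-1}(1+\beta_k)\;y_t\qquad(0\le t\le T). \tag{10}
$$
*Suppose also that $\overline\beta_t\le1+\frac{c\sqrt\alpha}{1-\sqrt\alpha}$ for some $c\in[0,2)$. This is needed only at $t=T-1$, and not at all if $T=1$. Then*
$$
\mathcal T\le\frac{3(1+\sqrt\alpha)\,\overline{\operatorname{vol}}(\mathcal S_T)}{\sqrt\alpha\,(2-c)}\,\ln\frac{2y_T}{\eta}. \tag{11}
$$
*With the active sets (5) and either stopping rule of Sec. 2.2, the run can be implemented in $O(\mathcal T)$ operations.*

**The stopping rule.** The proof in [17] counts iterations until $\|r^{(t)}\|\le\epsilon$. Their theorem is therefore the case $\eta=\epsilon$.

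To certify the PPR accuracy, one runs until (5) is empty. Theorem 3.3 covers this rule too, and the logarithm then grows by $\ln\frac{1+\alpha}{2\alpha}$. This at most doubles it when $\epsilon\le\min\{1/d_s,\alpha^4\}$, since then $2y_T/\epsilon\ge2\alpha/\sqrt\epsilon\ge2/\alpha$. For large $\epsilon$, some such correction is necessary. On a single edge with $\epsilon=1$ and $\alpha<1/3$, this rule gives $T=\mathcal T=1$ and $\beta_{0,1}=0$, while $\ln(2y_1/\epsilon)=\ln\frac{4\alpha}{1+\alpha}$ is negative.

**Comparison with the original proof.** The rates $\beta_k$ are defined through an expansion of the residual, so both proofs derive that expansion and compare it with a scalar sequence. This plan goes back to Golub and Overton [8]. The two proofs differ in what each step requires.

| Step | Proof in [17] | Proof here |
|---|---|---|
| Follow the truncated momentum | Inductive expansion into products of step sizes (Lemmas C.5, C.7, C.8) | The running sum (9) and Lemma 3.1 |
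| Expand the residual | Diagonalization, a closed-form solution of scalar recurrences, three spectral cases, and regrouping of the products (C.1–C.4, Lemma 4.1) | Lemma 3.2 with $M=W$ |
| Reach $y_t$ | Inversion of a triangular system, then two rounds of differencing (Corollary C.9, Lemma C.11) | Lemma 3.2 with $M=1$, and induction |

## 4 Generalization and Open Problems

Zhou et al. list the assumption on $\overline\beta_t$ as a limitation of their result. It can be dropped, because large rates $\beta_k$ already force $y_T$ to be large.

**Theorem 4.1 (Runtime bound without the assumption).** *Every run of (6) with $T\ge1$ iterations, tolerance $\eta$, and $s\in\mathcal S_0$ satisfies*
$$
\mathcal T\le\frac{13\,\overline{\operatorname{vol}}(\mathcal S_T)}{\sqrt\alpha}\,\ln\frac{2y_T}{\eta}.
$$

Since $(1+\sqrt\alpha)/(2-c)\ge1/2$, this gives (11) for every $c\in[0,2)$, up to an absolute constant.

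The local Heavy-Ball method, LocHB, replaces $\delta_t\delta_{t+1}$ in (6) by $\tilde\alpha^2$ for $t\ge1$. Our proof applies to it with $\tau_t=\tilde\alpha^{-t}$. It gives (10) with $\tilde\alpha^t$ in place of $\delta_{1:t}$, together with (11). Appendix B.2 has the details.

These results leave one question open. For the active sets (5), on which graphs can $\ln(y_T/y_0)$ and $\overline{\operatorname{vol}}(\mathcal S_T)$ be usefully bounded before the run?

## 5 Limitations and Conclusion

Like the original theorem, our runtime bounds involve quantities measured along the run. They prove neither termination nor worst-case acceleration. For example, if every $\beta_k$ equals $\beta>0$, then $y_t=y_0C_t(1+\beta)/(1+\beta)^t$ grows exponentially. The right side of (10) is then $y_0C_t(1+\beta)/C_t(\sigma)$, which tends to zero only when $\beta<2\alpha/(1-\alpha)$.

The LocCH theorem follows from a change of variables and a telescoping sum. Theorem 4.1 shows that further progress on its iteration count depends on controlling $y_T$.

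## Appendix A: Local Chebyshev Method

### A.1 Erased Momentum and Proof of Lemma 3.1

We have $\delta_j\delta_{j+1}=\tau_{j-1}/\tau_{j+1}$, and so $1+\delta_j\delta_{j+1}=w_j\sigma\tau_j/\tau_{j+1}$ by (3). Multiplying step $j$ of (6) by $\tau_j\tau_{j+1}/\sigma$ gives (9).

In (9), the term that a node adds at time $k$ is erased at time $j$ exactly when the node lies in $\mathcal S_{k,j}$. The total erased at time $j$ is therefore
$$
p_j+w_j\tau_j^2r^{(j)}-p_{j+1}=\sum_{k=0}^{j}w_k\tau_k^2\,r^{(k)}_{\mathcal S_{k,j}}. \tag{12}
$$
Since $\sigma I-W=\sigma Q$ and $Q\Delta^{(j)}=r^{(j-1)}-r^{(j)}$, we have
$$
(\sigma I-W)p_j=\tau_jv_{j-1}-\tau_{j-1}v_j,
$$
where both sides vanish for $j=0$. Hence $\sigma I-W$ maps the left side of (12) to
$$
\tau_j\big(v_{j+1}-w_jWv_j+v_{j-1}\big)+\big(w_j\sigma\tau_j-\tau_{j-1}-\tau_{j+1}\big)v_j.
$$
The last term is zero by (3). Divide by $\tau_j$. ∎

### A.2 Telescoping and Proof of Lemma 3.2

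Collect the coefficient of each $a_k$ in the sum, with all polynomials evaluated at $M$. For $k=t$ it is $U_0=I$. For $0<k<t$ it is $U_{t-k}-2MU_{t-k-1}+U_{t-k-2}=0$. For $k=0$ it is $-MU_{t-1}+U_{t-2}=-C_t$, by (2). ∎

### A.3 Convergence of LocCH and Proof of Theorem 3.3

If $0<y_{t-1}\le y_t$, then (8) gives $y_{t+1}\ge2y_t-y_{t-1}\ge y_t$. So $y_t$ is positive and nondecreasing.

**Residual bound.** Apply Lemma 3.2 to $(v_j)$ with $M=W$, and substitute Lemma 3.1. For fixed $k$, the sum over $j$ is $w_k(t-k)\tau_ku_{k,t}$ by (7). Thus
$$
v_t=C_t(W)v_0+\sum_{k=0}^{t-1}w_k(t-k)\,\tau_k\,u_{k,t}. \tag{13}
$$
Taking norms gives
$$
\|v_t\|\le\|v_0\|+\sum_{k=0}^{t-1}w_k(t-k)\,\beta_{k,t}\,\|v_k\|. \tag{14}
$$

Now put $z_t=y_t\prod_{k<t}(1+\beta_k)$ and $z_{-1}=0$. In these variables, (8) says that $z_0=\|v_0\|$ and
$$
z_{k+1}-w_kz_k+z_{k-1}=w_k\beta_kz_k\qquad(k\ge0).
$$
Apply Lemma 3.2 to $(z_k)$ with $M=1$. Since $C_t(1)=1$ and $U_{t-1-k}(1)=t-k$, we get
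$$
z_t=z_0+\sum_{k=0}^{t-1}w_k(t-k)\,\beta_k\,z_k. \tag{15}
$$
Comparing (14) with (15) term by term gives $\|v_t\|\le z_t$ by induction on $t$. Dividing by $\tau_t$ proves (10).

**Runtime bound.** Let $\kappa=(2-c)\sqrt\alpha/(1+\sqrt\alpha)\in(0,1)$, so that $\tilde\alpha\big(1+\frac{c\sqrt\alpha}{1-\sqrt\alpha}\big)=1-\kappa$. By (10), the bound $\delta_{1:t}\le2\tilde\alpha^t$, and the assumption,
$$
\eta\le\|r^{(T-1)}\|\le2(1-\kappa)^{T-1}y_{T-1}\le2e^{-\kappa(T-1)}y_T.
$$
Hence $T\le1+L/\kappa$, where $L=\ln(2y_T/\eta)$. Since $y_T\ge y_0\ge\eta$, we have $L\ge\ln2$, and so $T\le3L/\kappa$. Multiplying by $\overline{\operatorname{vol}}(\mathcal S_T)$ proves (11).

**Implementation.** The step $\Delta^{(t+1)}$ is supported on $\mathcal S_t$. Forming it, subtracting $Q\Delta^{(t+1)}$ from the residual, updating $\|r\|^2$, and later clearing the step take $O(\operatorname{vol}(\mathcal S_t))$ operations. The residual changes only on $\mathcal S_t$ and its neighbors, so only those nodes need the test (5). ∎

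## Appendix B: Extensions

### B.1 Removing the Assumption and Proof of Theorem 4.1

Put $q=12+5\ln\sigma$, and let $Y_t=y_{t+1}/y_0$ for $0\le t<T$. We show that $\|v_t\|\le y_0Y_t^q$.

For $0\le k\le T-2$, the recurrence (8) and its consequence $y_{k+1}\le2y_k$ give
$$
h_k:=\frac{y_{k+2}-2y_{k+1}+y_k}{y_0}=\Big(1-\frac1{(1+\beta_k)(1+\beta_{k+1})}\Big)\frac{y_k}{y_0}\ge\frac{\beta_k}{2(1+\beta_k)}\,Y_k.
$$
Summing twice gives $Y_t=1+\sum_{k<t}(t-k)h_k$.

Fix $t$, and consider the partial sums $\ell_k=1+\sum_{j<k}(t-j)h_j$ for $0\le k\le t$. They satisfy $\ell_0=1$, $\ell_t=Y_t$, and $\ell_k\ge Y_k$. By convexity, $\ell_{k+1}^q-\ell_k^q\ge(Y_k+(t-k)h_k)^q-Y_k^q$. Summing over $k$ yields
$$
Y_t^q\ge1+\sum_{k=0}^{t-1}\bigg[\Big(1+\frac{(t-k)\beta_k}{2(1+\beta_k)}\Big)^{q}-1\bigg]Y_k^q. \tag{16}
$$
Write $m=t-k\ge1$. We claim that the bracket is at least $2m\beta_{k,t}$.

- If $\beta_k\le1$, Bernoulli's inequality bounds the bracket below by $qm\beta_k/4\ge2m\beta_{k,t}$.
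- If $\beta_k>1$, use $(1+m/4)^2\ge m$ and $(5/4)^{q-4}\ge5\sigma$. The bracket is at least
$$
(1+m/4)^q-1\ge5\sigma m^2-1\ge2(\sigma+1)m^2.
$$
By (2), each of the $m$ terms of the sum in (7) has norm at most $m(\sigma+1)\|r^{(k)}\|$. So $\beta_{k,t}\le(\sigma+1)m$, and the claim follows.

Comparing (14) with (16) now gives $\|v_t\|\le y_0Y_t^q$ by induction. At $t=T-1$ this implies $\eta\le2\tilde\alpha^{T-1}y_0(y_T/y_0)^q$. With $L=\ln(2y_T/\eta)$ and $y_0\ge\eta$, we obtain
$$
(T-1)\ln\frac1{\tilde\alpha}\le\ln\frac{2y_0}{\eta}+q\ln\frac{y_T}{y_0}\le qL.
$$
Finally, $\ln(1/\tilde\alpha)\ge\max\{2\sqrt\alpha,\ln\sigma\}$ and $L\ge\ln2$. Therefore $T\le1+(6/\sqrt\alpha+5)L\le13L/\sqrt\alpha$. ∎

### B.2 Local Heavy-Ball Method

Let $x^{(0)}=0$, let $x^{(1)}$ be arbitrary, and set $\tau_t=\tilde\alpha^{-t}$ for $t\ge0$. For $j\ge1$ we have $\tau_{j-1}/\tau_{j+1}=\tilde\alpha^2$ and $\tau_{j+1}+\tau_{j-1}=2\sigma\tau_j$. These are the only properties of $\tau$ used in Appendix A.1.

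So Lemma 3.1 holds for LocHB when $j\ge1$, with its $k=0$ term replaced by $(p_1)_{\mathcal S_{1,j}}$, where $p_1=x^{(1)}/(\sigma\tilde\alpha)$. Define $u_{k,t}$ by (7) for $k\ge1$, and put
$$
t\,u_{0,t}=U_{t-1}(W)\big(r^{(1)}/\tilde\alpha-Wb\big)+\sum_{j=1}^{t-1}\tilde\alpha^{\,j-1}U_{t-1-j}(W)\,Q\,x^{(1)}_{\mathcal S_{1,j}}.
$$
Lemma 3.2 again gives (13). The proofs of (10) and (11) then go through unchanged, with $\tilde\alpha^t$ in place of $\delta_{1:t}$.

These are the vectors of [17, Theorem D.6], apart from the first term of $u_{0,t}$. That term vanishes under the initial condition $r^{(1)}=\tilde\alpha Wb$, which their derivation uses through Lemma D.5. Keeping it makes the bound valid for every start.

## Appendix C: Related work

**Inexact Chebyshev iterations.** Propagating the errors of a Chebyshev recurrence through polynomials of the second kind goes back to Clenshaw [2]. Musco, Musco and Sidford [13] use a matrix version, and [12] covers the standard facts of Sec. 2.1. Golub and Overton [8] bound the inexact Chebyshev method by a scalar recurrence. Giladi, Golub and Keller [7] let the inner accuracy vary from step to step.

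The multiplier $\tau_{t-1}\tau_t$ is the one used in reduction of order for difference equations, and $\tau_tv_{t-1}-\tau_{t-1}v_t$ is a Casoratian, or discrete Wronskian [4]. The method LocCH, its error rates, and the expansion (13) are due to Zhou et al. [17]. What this paper adds is the running-sum form (9), the short derivation built on it, and Theorem 4.1.

**Local algorithms.** Martínez-Rubio et al. [11] and Wei and Yang [14] solve restricted problems on a growing support. Yang et al. [15] localize a Chebyshev series expansion, and Huang et al. [9] develop an accelerated evolving set framework. Fountoulakis and Martínez-Rubio [5] study the locality of FISTA.

The target $\tilde O(1/(\sqrt\alpha\,\epsilon))$ was reached with randomization by Cui, Wei and Yang [3], and deterministically by Zhou [16]. Li et al. [10] obtain expected work $\epsilon^{-1-o(1)}$ in a model with idealized solvers for diagonally dominant systems. These are worst-case guarantees for the PPR problem, which Theorem 3.3 is not. They concern different algorithms and do not bound the iterates of LocCH.
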